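# Strict Contractions, Relatively Nonexpansive Mappings and the Power Types of a Banach Space

Claude

*Autonomous unpublished manuscript*

We determine the real Banach spaces in which strict contractions can be made relatively nonexpansive. A strict contraction $T$ with fixed point $z$ has order $\alpha\ge1$ if $\|Tx-z\|\le L\|x-z\|^\alpha$. Consider the Bregman distances of continuous, strictly convex, Gâteaux differentiable functions on a space of dimension at least two. We prove that one of them makes all such contractions of a ball, with $L$ small enough, relatively nonexpansive if and only if, for some $p\in(1,2]$, the space has an equivalent norm that is uniformly smooth of power type $p$ and uniformly convex of power type $\alpha p$. For ordinary contractions, the best Lipschitz threshold is the reciprocal of the Banach–Mazur distance to Hilbert space. As an application, we show that the geometric hypothesis in a theorem of Shehu on general $H$-monotone mappings is necessary in separable, uniformly convex and uniformly smooth spaces.

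## 1. Introduction

Throughout, $E$ is a real Banach space of dimension at least two, $B$ is its closed unit ball, and $E^*$ is its dual. When $E$ is smooth, $J$ denotes the normalized duality mapping and

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2. \tag{1.1}$$

*Definition 1.1.* A *kernel* is a continuous, strictly convex, Gâteaux differentiable function $g$ on an open convex set $U\subset E$. Its Bregman distance is

$$D_g(x,y)=g(x)-g(y)-\langle x-y,g'(y)\rangle. \tag{1.2}$$

Let $C\subset U$ be closed and convex. A mapping $T:C\to C$ with fixed point set $F(T)$ is *$g$-relatively nonexpansive* if

- (R1) $F(T)\ne\emptyset$;
- (R2) $D_g(z,Tx)\le D_g(z,x)$ for all $x\in C$ and $z\in F(T)$;
- (R3) $z\in F(T)$ whenever $x_n\to z$ weakly and $\|x_n-Tx_n\|\to0$.

For $g=\|\cdot\|^2$ we have $D_g=\phi$, and these are the *relatively nonexpansive* mappings of [1]. Replacing weak by strong convergence in (R3) gives the *weak relatively nonexpansive* mappings (see [2]).

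*Definition 1.2.* A *strict contraction* is a mapping $T:C\to C$ with Lipschitz constant less than one. It has *order $\alpha\ge1$ with constant $L$* if its fixed point $z$ satisfies

$$\|Tx-z\|\le L\|x-z\|^\alpha,\quad \forall x\in C. \tag{1.3}$$

A strict contraction satisfies $\|x-Tx\|\ge(1-\operatorname{Lip}T)\|x-z\|$. Hence (R1) and both forms of (R3) always hold, and only (R2) is in question.

Li et al. [3] and Shehu [4] applied hybrid projection methods to resolvents of general $H$-monotone mappings. In [4, Theorem 4.3] these resolvents are strict contractions, and the proof rests on the following fact about the moduli of convexity and smoothness.

**Theorem 1.3** (see [4, proof of Theorem 4.3]). *If $\delta_E(\epsilon)\ge k\epsilon^2$ and $\rho_E(t)\le ct^2$ for some $k,c>0$, then every mapping of $E$ into itself with sufficiently small Lipschitz constant is relatively nonexpansive.*

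By the theorems of Kwapień [5] and of Figiel and Pisier [6], this hypothesis makes $E$ isomorphic to a Hilbert space. There are two natural ways to try to reach other spaces. One may replace $\phi$ by another Bregman distance. One may also require a higher order in (1.3), as occurs for Newton's method and for resolvents under the growth conditions of Luque [7]. We ask exactly which spaces can be reached in these ways.

The closest earlier results assume bounds that are uniform in the base point. Pisier [8] characterized renormings of power type by martingale inequalities, and Borwein et al. [9] related them to uniformly convex functions. Borchard and Wachsmuth [10] deduced isomorphism to a Hilbert space from a strongly convex function with Lipschitz derivative. Huang et al. [11] reached the same conclusion by comparing two notions of strong monotonicity.

Condition (R2) supplies no such bound. It only compares two values of $D_g(z,\cdot)$ at the same point $z$, and their size may vary arbitrarily with $z$. For $\alpha=1$ it resembles the round sections condition of Kovalev and Maldonado [12] in Euclidean space.

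The purpose of this paper is to answer the question for every $\alpha\ge1$, including the critical order (Theorem 3.1). The main new tools are Lemmas 2.6 and 2.7, which turn the pointwise comparison into uniform estimates by averaging translates of $g$ along extremal martingales. We also find the exact constant for $\alpha=1$ (Theorem 3.3) and prove a converse of [4, Theorem 4.3].

## 2. Preliminaries

We call $E$ *$p$-smoothable* if some equivalent norm has modulus of smoothness at most $ct^p$. We call it *$q$-convexifiable* if some equivalent norm has modulus of convexity at least $k\epsilon^q$, with $k>0$. Put

$$p_E=\sup\{p\ge1:E\text{ is }p\text{-smoothable}\},\qquad q_E=\inf\{q\ge1:E\text{ is }q\text{-convexifiable}\}. \tag{2.1}$$

Then $1\le p_E\le2\le q_E\le\infty$ (see [13, Section 1.e]). We write

$$\Delta_hu(x)=u(x+h)+u(x-h)-2u(x).$$

All martingales below are finite and dyadic. Thus $X_0$ is constant and

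$$d_i=X_i-X_{i-1}=\varepsilon_ih_i(\varepsilon_1,\dots,\varepsilon_{i-1}),$$

where the $\varepsilon_i$ are independent random signs. The symbols $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on the first $i$ signs. Note that $\|d_{i+1}\|$ is known at time $i$. Two martingales starting at $x+h$ and $x-h$ can be *joined* into one that starts at $x$ and has first increment $\pm h$.

**Lemma 2.1** (Pisier [8]). *If $E$ is $q$-convexifiable for some finite $q$, then $p_E>1$. Moreover, there is $c>0$ such that $c\sum_i\mathbb E\|d_i\|^q\le\mathbb E\|X_n\|^q$ for every martingale $(X_i)_{i=0}^n$.*

**Lemma 2.2** (Alber [14], Xu and Roach [15]; see also [16]). *Suppose $\rho_E(t)\le ct^p$ and $\delta_E(\epsilon)\ge k\epsilon^q$, where $1<p\le2\le q$. For each $R>0$ there are $a_R,b_R>0$ such that*

$$a_R\|x-y\|^q\le\phi(x,y)\le b_R\|x-y\|^p,\quad\forall x,y\in RB. \tag{2.2}$$

The next three lemmas are renorming tools obtained by the methods of [8, 9]. We prove them in the forms needed.

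**Lemma 2.3.** *Let $u:2B\to\mathbb R$ be even, convex and Lipschitz, with $u(0)=0$ and $u\ge2a>0$ on the unit sphere. The gauge $N$ of $\{u\le a\}$ is an equivalent norm with the following properties.*

- (i) *If $\Delta_hu(x)\le c\|h\|^p$ for $x,h\in B$, then $N$ has modulus of smoothness of power type $p$.*
- (ii) *If $\Delta_hu(x)\ge c\|h\|^q$ for $x,h\in B$, where $c>0$, then $N$ has modulus of convexity of power type $q$.*

*Proof.* The set $\{u\le a\}$ is a symmetric convex neighbourhood of zero inside $B$, and $u=a$ on its boundary. Let $\Lambda$ be the Lipschitz constant of $u$.

(i) Let $N(x)=1$ and $\xi\in\partial u(x)$. Then $\|\xi\|\le\Lambda$ and $\langle x,\xi\rangle\ge a$. For $h\in B\cap\ker\xi$ we have $u(x-h)\ge a$, so $u(x+h)\le a+c\|h\|^p$. Convexity and $u(0)=0$ give $N(x+h)\le1+c\|h\|^p/a$.

Write an arbitrary small $h$ as $sx+h_0$, where $h_0\in\ker\xi$ and $|s|+\|h_0\|=O(\|h\|)$. Uniformly in $x$,

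$$N(x\pm h)=(1\pm s)N\Big(x\pm\frac{h_0}{1\pm s}\Big)\le1\pm s+O(\|h\|^p).$$

Adding the two inequalities proves (i).

(ii) If $N(x\pm h)\le1$, then $c\|h\|^q/2\le a-u(x)\le\Lambda(1-N(x))$. ∎

**Lemma 2.4.** *If $E$ is $p$-smoothable and $q$-convexifiable, where $1<p\le2\le q$, then one equivalent norm has both power types.*

*Proof.* We use Pisier's renorming formula and the principle that envelopes inherit upper bounds on second differences (compare [17]). Assume that the norm of $E$ has smoothness of power type $p$. With $c$ from Lemma 2.1, put

$$u(x)=\inf\Big\{2\mathbb E\|X_n\|^q-c\sum_i\mathbb E\|d_i\|^q:X_0=x\Big\}.$$

Then $u$ is even and $\|x\|^q\le u(x)\le2\|x\|^q$. Joining martingales gives $\Delta_hu(x)\ge2c\|h\|^q$. In particular, $u$ is convex and Lipschitz on bounded sets.

There is a constant $K$ such that

$$\|y+h\|^q+\|y-h\|^q-2\|y\|^q\le K\|h\|^p(\|y\|+\|h\|)^{q-p}.$$

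This is clear if $\|h\|\ge\|y\|$. Otherwise normalize $\|y\|=1$, and use the smoothness of the norm and the estimate $(1+s)^q\le1+qs+O(s^2)$ on $[-1,1]$.

Let $x,h\in B$, and let $X$ attain the infimum for $u(x)$ to within $\eta\le1$. Then $\mathbb E\|X_n\|^q\le3$. Testing $u(x\pm h)$ with $X\pm h$ gives

$$\Delta_hu(x)\le2\eta+2K\|h\|^p\,\mathbb E(\|X_n\|+1)^{q-p}\le2\eta+K'\|h\|^p.$$

Let $\eta\to0$ and apply Lemma 2.3. ∎

We now define two extremal quantities.

- $V_n(q)$ is the supremum of $\sum_i\mathbb E\|d_i\|^q$ over martingales of length $n$ with values in $B$.
- For an integer $R\ge1$, $\nu(R)$ is the least $n$ for which some martingale with $X_0=0$ and $\|d_i\|\le1$ satisfies $\mathbb P(\max_{i\le n}\|X_i\|\ge R)\ge1/2$.

Both are finite and nondecreasing, with $V_n(q)\le n$ and $\nu(R)\ge R$.

If $m<\nu(R)$, every martingale with $\|d_i\|\le1$ satisfies

$$\mathbb P\big(\|X_m-X_0\|\ge j(R+1)\big)\le2^{-j},\quad j\ge0. \tag{2.3}$$

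Indeed, restart the martingale whenever it has moved by at least $R$ since the last restart. Each such move is shorter than $R+1$. Each further restart occurs by time $m$ with conditional probability less than $1/2$.

**Lemma 2.5.**

- (i) *If $\sup_nV_n(q)<\infty$, then $E$ is $q$-convexifiable.*
- (ii) *If $\inf_R\nu(R)/R^r>0$, then $E$ is $p$-smoothable for $1<p<r$.*

*Proof.* (i) For $x\in3B$, let $-u(x)$ be the supremum of $\sum_i\mathbb E\|d_i\|^q$ over martingales in $3B$ starting at $x$. The function $u$ is bounded and even, and joining gives $\Delta_hu(x)\ge2\|h\|^q$. It is therefore convex and Lipschitz on $2B$, and $u(x)-u(0)\ge\|x\|^q$. Apply Lemma 2.3 to $u-u(0)$.

(ii) Consider martingales with $X_0=0$. If $\|d_i\|\le1$, then (2.3) gives $\mathbb E\|X_m\|\le Km^{1/r}$.

The same bound holds for a martingale of any length with at most $m$ nonzero increments on each path. To see this, attach an independent sign to each node of its binary tree, and condition on the signs at the nodes with zero increment. What remains is a martingale of length at most $m$.

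If $N$ is the number of nonzero increments, cutting them into consecutive blocks of $m$ now gives

$$\mathbb E\|X_n\|\le Km^{1/r}(1+\mathbb EN/m). \tag{2.4}$$

For an arbitrary martingale put $S=\sum_i\mathbb E\|d_i\|^p$. The increments of norm greater than one contribute at most $S$ to $\mathbb E\|X_n\|$. For $j\ge0$, rescale those with norm in $(2^{-j-1},2^{-j}]$ and apply (2.4) with $m=\lceil2^{jp}\rceil$. They contribute at most $2K2^{-j(1-p/r)}(1+2^pS)$. Summing over $j$ gives $\mathbb E\|X_n\|\le K'(1+S)$.

Hence the function

$$v(x)=\sup\Big\{\mathbb E\|x+X_n\|-K'\sum_i\mathbb E\|d_i\|^p:X_0=0\Big\}$$

satisfies $\|x\|\le v(x)\le\|x\|+K'$. It is even, convex and Lipschitz, and joining gives $\Delta_hv(x)\le2K'\|h\|^p$. Apply Lemma 2.3 to $v((K'+2)x)-v(0)$. ∎

Since we shall take limits of kernels, we must allow nondifferentiable functions. A *convex pair* on a ball is a real function $g$ together with an $E^*$-valued mapping $g'$ such that the expression $D_g$ in (1.2) is nonnegative. Thus $g$ is convex and $g'$ is a selection of its subgradients. For a convex pair on $2B$, define

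$$\underline D_t(w)=\inf_{\|v\|=t}D_g(w,w+v)\quad(w\in B,\ 0<t\le1),$$

$$\overline D_t(w)=\sup\{D_g(w,y):y\in2B,\ \|y-w\|\le t\}\quad(w\in2B,\ t>0).$$

We shall use the inequality

$$D_g(y,w)\ge\underline D_t(w)\quad\text{if }w,y\in B\text{ and }\|y-w\|\ge2t. \tag{2.5}$$

To check it, subtract an affine function so that $g(w)=0$ and $g'(w)=0$. Then $g$ is nonnegative and nondecreasing along rays from $w$. With $v=t(y-w)/\|y-w\|$,

$$D_g(w,w+v)=\langle v,g'(w+v)\rangle-g(w+v)\le g(w+2v)-2g(w+v)\le g(y).$$

In each of the next two lemmas, a single measure serves for all the functions and all the scales concerned.

**Lemma 2.6.** *Let $q\ge1$ and suppose that $E$ is not $q$-convexifiable. For each $\eta>0$ there is a finitely supported probability measure $\mu$ on $B$ such that every convex pair on $2B$ with $\|g'\|\le1$ satisfies*

$$\int\underline D_t\,d\mu\le128(6t)^q+\eta,\quad 0<t\le1/400. \tag{2.6}$$

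*Proof.* By Lemma 2.5(i), choose $n$ with $V=V_n(q)\ge\max\{100,160/\eta\}$. Choose a martingale of length $n$ in $B$ such that $\mathbb EA_n\ge V/2$, where

$$a_i=\|d_{i+1}\|^q\le1,\qquad A_i=\sum_{l<i}a_l.$$

For $0\le i<n$, let $G_i$ be the event that $\mathbb P_i(A_n-A_i\ge V/8)\ge1/2$. Then

$$\mathbb E\sum_ia_i1_{G_i^c}\le2\,\mathbb E\sum_ia_i1_{\{A_n-A_i<V/8\}}\le V/4.$$

Thus $Z=\mathbb E\sum_ia_i1_{G_i}\ge V/4$. Define $\mu$ by

$$\int\psi\,d\mu=Z^{-1}\,\mathbb E\sum_ia_i1_{G_i}\psi(X_i). \tag{2.7}$$

Fix $t$ and $i$. Let $\tau$ be the first $l\ge i$ with $\|X_l-X_i\|\ge2t$, or $n$ if there is none. We claim that

$$\mathbb E_i(A_\tau-A_i)\le(6t)^qV+1. \tag{2.8}$$

Stop the martingale at $\tau$, or earlier if the next increment has norm at least $4t$. The stopped martingale stays in $X_i+6tB$, so by scaling it contributes at most $(6t)^qV$. If it was stopped early, then $\tau$ occurs at the next step, which contributes at most one. This proves (2.8).

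Put $\ell=4((6t)^qV+1)$, so that $\ell\le V/8$. On $G_i$, Markov's inequality shows that the event

$$A_\tau-A_i<\ell\le A_n-A_i \tag{2.9}$$

has conditional probability at least $1/4$. Let $\sigma$ be the first $l\ge i$ with $A_l-A_i\ge\ell$, or $n$ if there is none. On the event (2.9) we have $\tau<\sigma\le n$, and hence $\|X_{\tau\wedge\sigma}-X_i\|\ge2t$.

Let $b_l=\mathbb E_lg(X_{l+1})-g(X_l)\ge0$. By (2.5) and optional stopping,

$$\tfrac14\,1_{G_i}\underline D_t(X_i)\le\mathbb E_iD_g(X_{\tau\wedge\sigma},X_i)\le\mathbb E_i\sum_{l\ge i}b_l1_{\{A_l-A_i<\ell\}}. \tag{2.10}$$

For fixed $l$, the sum of $a_i$ over those $i\le l$ with $A_l-A_i<\ell$ is at most $\ell+1$. Also $\mathbb E\sum_lb_l=\mathbb Eg(X_n)-g(X_0)\le2$. Multiply (2.10) by $a_i$, sum over $i$ and take expectations. This gives

$$\int\underline D_t\,d\mu\le\frac{8(\ell+1)}Z\le128(6t)^q+\frac{160}V,$$

which proves (2.6). ∎

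**Lemma 2.7.** *Let $p_E\le p\le2$ and $\gamma,\Lambda>0$. There is $K\ge1$ such that, for each $\eta\in(0,1)$, some finitely supported probability measure $\mu$ on $2B$ has the following property. If a convex pair on $2B$ satisfies*

$$D_g(x,y)\le\Lambda\|x-y\|^p\ \text{ for all }x,y,\qquad D_g(y,0)\ge\gamma\ \text{ for }\|y\|\ge1,$$

*then*

$$\int\overline D_{Kt}\,d\mu\ge\frac{\gamma t^p}{32},\quad\eta\le t\le1. \tag{2.11}$$

*Proof.* Choose $j_0\ge1$ with $\Lambda\sum_{j\ge j_0}(2j+2)^22^{-j}\le\gamma/32$, and put $K=2j_0$.

Given $\eta$, choose $r>p$ with $\eta^{r-p}\ge1/2$. By Lemma 2.5(ii), the positive sequence $\nu(R)/R^r$ has infimum zero. Hence there is an integer $R\ge2/\eta$ such that

$$\nu(R')\ge(R'/R)^r\nu(R)\quad\text{for all integers }1\le R'\le R. \tag{2.12}$$

Put $n=\nu(R)$ and take a martingale as in the definition of $\nu(R)$. Stop it when its norm first reaches or exceeds $R$, and divide it by $R$. The resulting martingale $Y$ lies in $2B$, and $\mathbb P(\|Y_n\|\ge1)\ge1/2$. Set $Y_i=0$ for $i<0$ and $Y_i=Y_n$ for $i>n$. Let $\mu$ be the average of the laws of $Y_1,\dots,Y_{2n}$.

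Fix $t\in[\eta,1]$, and put $R'=\lceil tR\rceil$ and $m=\nu(R')-1$. Since $2\le R'\le R$, (2.12) gives

$$n>m\ge\nu(R')/2\ge t^rn/2\ge t^pn/4.$$

The linear terms in $D_g(Y_i,Y_{i-m})$ have mean zero. The remaining terms telescope, so

$$\frac1{2n}\sum_{i=1}^{2n}\mathbb ED_g(Y_i,Y_{i-m})=\frac m{2n}\,\mathbb ED_g(Y_n,0)\ge\frac{\gamma t^p}{16}. \tag{2.13}$$

Since $(R'+1)/R\le2t$, (2.3) gives $\mathbb P(\|Y_i-Y_{i-m}\|\ge2jt)\le2^{-j}$. Therefore

$$\mathbb ED_g(Y_i,Y_{i-m})\le\mathbb E\overline D_{Kt}(Y_i)+\Lambda t^p\sum_{j\ge j_0}(2j+2)^22^{-j}\le\mathbb E\overline D_{Kt}(Y_i)+\frac{\gamma t^p}{32}.$$

Averaging over $i$ and using (2.13) proves (2.11). ∎

Finally, we reduce (R2) to an inequality for three points.

**Lemma 2.8.** *Let $C$ be a closed ball in the domain of a kernel $g$, and let $\alpha L(\operatorname{diam}C)^{\alpha-1}<1$. All strict contractions of $C$ of order $\alpha$ with constant $L$ are $g$-relatively nonexpansive if and only if, for $x,y,z\in C$,*

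$$\|y-z\|\le L\|x-z\|^\alpha\ \Longrightarrow\ D_g(z,y)\le D_g(z,x). \tag{2.14}$$

*The equivalence holds separately for each fixed point $z$. For $\alpha=1$, it suffices to test $L$-Lipschitz mappings.*

*Proof.* Clearly (2.14) gives (R2). Conversely, let $x\ne z$ and $\|y-z\|\le L\|x-z\|^\alpha$. Choose $\xi\in E^*$ with $\langle x-z,\xi\rangle=1$ and $\|\xi\|=1/\|x-z\|$. Put

$$Tw=z+\min\{1,|\langle w-z,\xi\rangle|\}^\alpha(y-z).$$

This mapping takes $C$ into the segment $[z,y]$, fixes $z$, and satisfies (1.3). Its Lipschitz constant is at most $\alpha L\|x-z\|^{\alpha-1}<1$. Since $Tx=y$, (R2) gives (2.14). ∎

## 3. Main Results

**Theorem 3.1.** *Let $E$ be a real Banach space of dimension at least two, and let $\alpha\ge1$. The following are equivalent.*

- (i) *There are a kernel $g$, a closed ball $C$ of positive radius in its domain, and $L>0$ such that every strict contraction of $C$ of order $\alpha$ with constant $L$ is $g$-relatively nonexpansive.*
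- (ii) *There is an equivalent uniformly convex and uniformly smooth norm with the following property. For each nonempty bounded closed convex set $C$ there is $L>0$ such that every strict contraction of $C$ of order $\alpha$ with constant $L$ is relatively nonexpansive for this norm.*
- (iii) *For some $p\in(1,2]$ and $c,k>0$, an equivalent norm has moduli satisfying $\rho(t)\le ct^p$ and $\delta(\epsilon)\ge k\epsilon^{\alpha p}$.*

*In particular, these conditions hold if $\alpha>q_E/p_E$ and fail if $\alpha<q_E/p_E$. For $\alpha=q_E/p_E$, they hold exactly when $E$ is both $p_E$-smoothable and $q_E$-convexifiable.*

*Proof.* Assume (iii) and use the norm it provides. This changes only the constant in (1.3). If $C\subset RB$ and $b_RL^p\le a_R$, then Lemma 2.2 gives

$$\phi(z,Tx)\le b_RL^p\|x-z\|^{\alpha p}\le\phi(z,x). \tag{3.1}$$

Thus (iii) implies (ii). Taking $g$ to be the square of the new norm shows that (ii) implies (i).

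Now assume (i). For constants $L\in(0,1]$ and $\gamma>0$, let $\mathcal K(R)$ be the set of convex pairs on $RB$ such that $g(0)=0$, $\|g'\|\le1$, (2.14) holds on $RB$, and

$$D_g(x,y)\ge\gamma\quad\text{whenever }\|x-y\|\ge1. \tag{3.2}$$

This set is compact for pointwise convergence of $g$ and pointwise weak* convergence of $g'$.

If $\mu$ is a finitely supported probability measure on $2B$, put

$$g^\mu(x)=\int\big(g(x+w)-g(w)\big)\,d\mu(w),\qquad(g^\mu)'(x)=\int g'(x+w)\,d\mu(w).$$

Then

$$D_{g^\mu}(x,y)=\int D_g(x+w,y+w)\,d\mu(w). \tag{3.3}$$

Hence $g\in\mathcal K(R)$ implies $g^\mu\in\mathcal K(R-2)$.

*We first show that $\mathcal K(10)$ is nonempty for suitable $L$ and $\gamma$.* By Lemma 2.8, the given kernel satisfies (2.14) after $L$ is decreased. This property survives restriction, translation, dilation and multiplication of $g$ by a positive constant, with a possible change of $L$. Since $g$ is locally Lipschitz, we may assume that (2.14) and $\|g'\|\le1$ hold on $4B$.

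Fix a unit vector $e$. By strict convexity and continuity, there are $s\in(0,1/10]$ and $c_0>0$ such that

$$\langle e,g'(x+e)-g'(x-e)\rangle\ge\Delta_eg(x)\ge c_0,\quad\|x\|\le10s.$$

Choose an integer $N\ge1$ with $1/N\le Ls^\alpha$. Let $x,y\in10sB$ with $\|x-y\|\ge s$, and write $x_i=x+ie/N$ and $y_i=y+ie/N$. For $|i|\le N$, (2.14) gives $D_g(x_i,y_i)\ge D_g(x_i,x_{i\pm1})$. Consequently,

$$2\sum_{i=-N}^ND_g(x_i,y_i)\ge\sum_{i=-N}^{N-1}\big(D_g(x_i,x_{i+1})+D_g(x_{i+1},x_i)\big)=\frac{\langle e,g'(x+e)-g'(x-e)\rangle}N\ge\frac{c_0}N.$$

Let $g_0$ be the average of the functions $g(\cdot+ie/N)$ over $|i|\le N$. Then $g_1(x)=(g_0(sx)-g_0(0))/s$ belongs to $\mathcal K(10)$ for suitable $L$ and $\gamma$. These constants are fixed from now on.

*Next, we obtain a uniform upper bound.* Let $1\le q<q_E$, and take $\mu$ from Lemma 2.6. Suppose that $y,z\in8B$ and $\|y-z\|\le Lt^\alpha$, where $0<t\le1/400$. For $w\in B$, (2.14) gives

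$$D_{g_1}(z+w,y+w)\le\inf_{\|v\|=t}D_{g_1}(z+w,z+w+v).$$

Integrate in $w$ and apply (2.6) to the translate $g_1(z+\cdot)$. We get $D_{g_1^\mu}(z,y)\le128(6t)^q+\eta$. A cluster point as $\eta\to0$ is an element $g\in\mathcal K(8)$ with

$$D_g(z,y)\le128(6t)^q\quad\text{if }\|y-z\|\le Lt^\alpha,\ 0<t\le1/400. \tag{3.4}$$

If $q>2\alpha$, this gives $\langle y-z,g'(y)-g'(z)\rangle=o(\|y-z\|^2)$ uniformly on $8B$. Subdividing segments then shows that $D_g=0$, contrary to (3.2). Hence $q_E\le2\alpha$, and $p_E>1$ by Lemma 2.1.

Put $p=q_E/\alpha\le2$. Let $q\uparrow q_E$ in (3.4) and take another cluster point. Since $D_g\le32$ for all $g\in\mathcal K(8)$, we obtain $g_2\in\mathcal K(8)$ and $\Lambda>0$ with

$$D_{g_2}(x,y)\le\Lambda\|x-y\|^p,\quad\forall x,y\in8B. \tag{3.5}$$

If $p<p_E$, choose $p'$ with $\max\{1,p\}<p'<p_E$. Then $E$ is $p'$-smoothable and $\alpha p'$-convexifiable, and Lemma 2.4 gives (iii).

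*Finally, suppose that $p\ge p_E$. We obtain the matching lower bound.* Take $K$ and $\mu$ from Lemma 2.7. By (3.2) and (3.5), that lemma applies to $g_2(z+\cdot)$ for every $z\in6B$.

Let $x,z\in6B$ with $0<\|x-z\|\le1$, and put $t=L\|x-z\|^\alpha/K$. By (2.14), $D_{g_2}(z+w,x+w)$ is at least the quantity $\overline D_{Kt}(w)$ of this translate. Hence, if $t\ge\eta$,

$$D_{g_2^\mu}(z,x)\ge\frac\gamma{32}\Big(\frac LK\Big)^p\|x-z\|^{\alpha p}. \tag{3.6}$$

The constant $K$ does not depend on $\eta$, and averaging preserves (3.5). Let $g_3\in\mathcal K(6)$ be a cluster point of $g_2^\mu$ as $\eta\to0$. Using (3.2) for distances greater than one, we find $c_1>0$ such that

$$c_1\|x-y\|^{\alpha p}\le D_{g_3}(x,y)\le\Lambda\|x-y\|^p,\quad\forall x,y\in6B. \tag{3.7}$$

Now $\Delta_hg_3(x)=D_{g_3}(x+h,x)+D_{g_3}(x-h,x)$. Both parts of Lemma 2.3 therefore apply to $u(x)=g_3(x)+g_3(-x)$, which proves (iii).

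The last assertions of the theorem follow from (iii), (2.1) and Lemmas 2.1 and 2.4. ∎

Allowing the constant and the ball to depend on the fixed point does not help.

**Corollary 3.2.** *Suppose that the conditions of Theorem 3.1 fail, and let $g$ be any kernel on $U$. All $z\in U$ outside a meagre set have the following property. For every $L>0$ and every closed ball $C\subset U$ of positive radius centred at $z$, some strict contraction of $C$ with fixed point $z$, order $\alpha$ and constant $L$ is not $g$-relatively nonexpansive.*

*Proof.* Let $W_n$ consist of the points $z$ with $\operatorname{dist}(z,E\setminus U)\ge2/n$ such that

$$D_g(z,z+h)\le D_g(z,z+v)\quad\text{whenever }\|v\|\le1/n,\ \|h\|\le\|v\|^\alpha/n.$$

By Lemma 2.8, every exceptional point belongs to some $W_n$. These sets are closed because $g'$ is norm-to-weak* continuous. If one of them had an interior point, (2.14) would hold on a small ball, giving condition (i) of Theorem 3.1. ∎

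For $\alpha=1$, condition (iii) forces $p=2$. In this case we can identify the best constant. The proof uses the classical idea of extracting an inner product from a second derivative (see, e.g., [18]).

**Theorem 3.3.** *Let $0<L<1$. The following are equivalent.*

- (i) *For some kernel $g$ and some closed ball $C$ of positive radius in its domain, every $L$-Lipschitz mapping $T:C\to C$ is $g$-relatively nonexpansive.*
- (ii) *There is an inner product norm $|\cdot|$ on $E$ with $L\|x\|\le|x|\le\|x\|$ for all $x$.*

*Proof.* Under (ii), $|Tx-z|\le L\|x-z\|\le|x-z|$, so $g=|\cdot|^2$ works.

Assume (i), with $C$ centred at zero. Lemma 2.8 gives (2.14) with $\alpha=1$. Restrict $g$ to a nonzero finite-dimensional subspace $F$, and convolve it with a smooth probability density of small support. Near zero, the result is smooth and strictly convex, and it still satisfies (2.14). Its Hessian is therefore a nonzero nonnegative quadratic form $Q_F$ at some nearby point $z$.

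For unit vectors $u,v\in F$, apply (2.14) to $y=z+sLu$ and $x=z+sv$. Dividing by $s^2$ and letting $s\to0$ gives $L^2Q_F(u)\le Q_F(v)$. After normalization,

$$L^2\|x\|^2\le Q_F(x)\le\|x\|^2,\quad\forall x\in F.$$

Direct the subspaces $F$ by inclusion. A pointwise cluster point of the forms $Q_F$ is a quadratic form on $E$ with the same bounds. ∎

**Corollary 3.4.** *Let $1<a\le b<\infty$ and $E=L^a[0,1]\oplus L^b[0,1]$. The conditions of Theorem 3.1 hold if and only if*

$$\alpha\ge\frac{\max\{b,2\}}{\min\{a,2\}}. \tag{3.8}$$

*Proof.* Here $p_E=\min\{a,2\}$ and $q_E=\max\{b,2\}$, and both are attained (see [13, Section 1.e] and [8]). ∎

*Remark 3.5.* Take $\alpha=2$, the order of Newton's method. For $1<a<\infty$, a suitable kernel exists on $L^a[0,1]$ exactly when $a\le4$. One exists on $L^{3/2}$ and on $L^4$, but none exists on $L^{3/2}\oplus L^4$, where the critical order is $8/3$.

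## 4. Applications

Let $H:E\to E^*$ be strictly monotone and $\beta$-Lipschitz. Following Xia and Huang [19], a monotone mapping $M:E\to2^{E^*}$ is *general $H$-monotone* if $H+\lambda M$ is onto for each $\lambda>0$. Its resolvent $T_\lambda=(H+\lambda M)^{-1}H$ is single valued and has fixed point set $M^{-1}0$. If $M$ is $r$-strongly monotone, then $T_\lambda$ is $\beta/(\lambda r)$-Lipschitz.

Although these resolvents are special contractions, they already force the hypothesis of Theorem 1.3, and they force it for the given norm.

**Theorem 4.1.** *Let $E$ be separable, uniformly convex and uniformly smooth. The following are equivalent.*

- (i) *$\delta_E(\epsilon)\ge k\epsilon^2$ and $\rho_E(t)\le ct^2$ for some $k,c>0$.*
- (ii) *There is $L\in(0,1)$ such that $T_\lambda$ is relatively nonexpansive whenever $H$ is strictly monotone and $\beta$-Lipschitz, $M$ is $r$-strongly monotone and general $H$-monotone, and $\beta\le L\lambda r$.*

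*Proof.* Theorem 1.3 shows that (i) implies (ii).

Assume (ii). Choose a sequence $(\xi_n)_{n\ge1}$ in the unit ball of $E^*$ that separates points. Then $H_0x=\sum_n2^{-n}\xi_n(x)\xi_n$ is strictly monotone and $1$-Lipschitz.

Fix $z\in E$ and unit vectors $u,v$. One of $Ju$, $Jv$ and $(Ju+Jv)/2$ is a functional $\zeta$ with $\|\zeta\|\le1$ and $|\zeta(u)|,|\zeta(v)|\ge1/4$. For $0<\eta\le1$ and $r=2/L$, put

$$Hx=\zeta(x)\zeta+\eta H_0x,\qquad M(z+su)=\{w^*\in E^*:\langle u,w^*\rangle=rs\}, \tag{4.1}$$

with $M$ empty off the line $z+\mathbb Ru$. Then $H$ is strictly monotone and $2$-Lipschitz, $M$ is $r$-strongly monotone, and $M^{-1}0=\{z\}$.

The inclusion $w^*\in(H+\lambda M)(z+su)$ is equivalent to

$$\langle u,H(z+su)\rangle+\lambda rs=\langle u,w^*\rangle.$$

This equation always has a solution $s$, so $M$ is general $H$-monotone. As $\eta\to0$, it also gives

$$T_1(z+tv)\to z+\theta tu,\qquad\theta=\frac{\zeta(u)\zeta(v)}{r+\zeta(u)^2},\qquad|\theta|\ge\theta_0:=\frac1{16(r+1)}.$$

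Hence (ii) implies

$$\phi(z,z+\theta tu)\le\phi(z,z+tv),\quad\forall t\in\mathbb R. \tag{4.2}$$

Choose a unit vector $e$ with $z\in\mathbb Re$. Then $\phi(z,z+te)=t^2$ for all real $t$. Taking first $u=e$ and then $v=e$ in (4.2) yields

$$\theta_0^2\|x-z\|^2\le\phi(z,x)\le\theta_0^{-2}\|x-z\|^2,\quad\forall x,z\in E.$$

Since $\|x+h\|^2+\|x-h\|^2-2\|x\|^2=\phi(x+h,x)+\phi(x-h,x)$, we conclude that $\delta_E(\epsilon)\ge\theta_0^2\epsilon^2/8$ and $\rho_E(t)\le t^2/(2\theta_0^2)$. ∎

*Remark 4.2.* In these spaces, (i) is also necessary for the convergence asserted in [4, Theorem 4.3]. If (i) fails, there are data with $\beta/(\lambda r)$ arbitrarily small, and a point $x_0$, such that the zero of $M$ lies outside the closed set

$$C_1=\{w\in E:\phi(w,T_\lambda x_0)\le\phi(w,x_0)\}.$$

In scheme (4.2) of [4], take $M_1=M_2=M$, $\lambda_n=\lambda$, zero equilibrium data, and initial weights $\alpha_0=\beta_0^{(1)}=0$. The conditions on the weights permit this choice. The first cut is then $C_1$ for every choice of $f$, so the iterates cannot converge to the solution.

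In the positive direction, a growth condition at the zero raises the order of the resolvent. This carries the conclusion of Theorem 1.3 for resolvents to spaces such as $L^a$.

**Theorem 4.3.** *Suppose $\rho_E(t)\le ct^p$ and $\delta_E(\epsilon)\ge k\epsilon^q$, where $1<p\le2\le q$. For each $R>0$ there is $L>0$ with the following property. Let $H$ be strictly monotone and $\beta$-Lipschitz. Let $M$ be general $H$-monotone with a zero $z\in RB$, and suppose that for some $r>0$,*

$$\langle y-z,w^*\rangle\ge r\max\{\|y-z\|^2,\|y-z\|^{1+p/q}\}\quad\text{whenever }w^*\in My. \tag{4.3}$$

*Then $T_\lambda:E\to E$ is relatively nonexpansive whenever $\beta\le L\lambda r$.*

*Proof.* Let $y=T_\lambda x$. Then $(Hx-Hy)/\lambda\in My$, and monotonicity of $H$ gives

$$\langle y-z,Hx-Hy\rangle\le\langle y-z,Hx-Hz\rangle\le\beta\|y-z\|\|x-z\|.$$

By (4.3),

$$\|y-z\|\le\min\{L\|x-z\|,(L\|x-z\|)^{q/p}\}. \tag{4.4}$$

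Take $L\le1/2$. Then $\|x-T_\lambda x\|\ge\|x-z\|/2$, so $F(T_\lambda)=\{z\}$ and (R3) holds.

If $\|x-z\|\ge8R$, then

$$\sqrt{\phi(z,y)}\le\|y-z\|+2R\le\|x-z\|-2R\le\sqrt{\phi(z,x)}.$$

Otherwise $x,y,z\in9RB$. Lemma 2.2 and (4.4) then give $\phi(z,y)\le\phi(z,x)$ as soon as $b_{9R}L^q\le a_{9R}$. This proves (R2). ∎
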